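\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{hyperref,amsthm,amssymb,amsmath}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{lemma}{Lemma}
\newtheorem{theor}{Theorem}
\newtheorem{corol}{Corollary}

\allowdisplaybreaks
\begin{document}

\title{Univariate interpolation by analytic and quasi-analytic RBFs for arbitrary sets of nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which positive definite radial basis functions recover every entire function on a segment from every sequence of distinct nodes, dense or not.
For RBFs with a monotone and regularly decaying spectral density, we prove that this happens exactly when the logarithmic integral of the density diverges.
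For the analytic RBFs of this class we find the exact Runge regions, which depend on the RBF only through the width of its strip of analyticity.
For the non-analytic ones with divergent integral, it suffices that the interpolated function be real-analytic on the concentric segment three times as long.
Global convergence of optimization by expected improvement follows whenever these results give convergence for arbitrary nodes.
\end{abstract}

\tableofcontents

\section{Introduction}
This paper is about univariate interpolation by radial basis functions (RBF) when nothing is known about the position of the nodes.

This situation arises when the nodes are produced by an optimization algorithm and may cluster at a point.
With this application in mind, Yarotsky \cite{Y} proved that interpolation by Gaussian RBFs on a segment $[a,b]$ converges exponentially for every sequence of distinct nodes, provided the function is analytic up to a distance greater than $b-a$ from the segment.
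His theorem drops both usual hypotheses of RBF theory \cite{Wendland}: the nodes need not fill the segment, and the function need not lie in the native space.
The proof reduces Gaussians to exponentials and applies the Harish-Chandra-Itzykson-Zuber formula, so it is tied to this particular RBF.
It is natural to ask \emph{which RBFs have the same property, and how much analyticity each of them requires of the interpolated function}.

For functions in the native space, the issue is whether the kriging variance tends to zero.
It does so for any infinite set of nodes if the spectral density decays exponentially \cite[Theorem 1]{Y2}; see \cite{KO} for a recent account and \cite{DM} for the classical prediction theory.
However, the native spaces of the usual analytic RBFs do not even contain the constants \cite{DZ}.
Outside the native space, convergence results for Sobolev kernels on dense quasi-uniform nodes are given in \cite{EVH}.
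For smooth RBFs one meets the Runge phenomenon \cite{FZ}, which Platte and Driscoll \cite{PD} analyzed for Gaussians with equally spaced centers.
Apart from \cite{Y}, the work closest to ours is that of Platte \cite{Platte}.
He studied the Runge phenomenon by contour integrals and potential theory, mainly for Gaussians and inverse quadratics.
In particular he proved, under mild additional conditions, that interpolation by $1/(1+x^2)$ converges exponentially for functions analytic in the strip $|\im z|<1/2$.

We answer the question for RBFs whose spectral density $w$ is monotone and decays regularly, in a sense defined in Section \ref{sec:2}.
This class contains the Gaussian, the inverse multiquadrics, the hyperbolic secant, and the sinc and Mat\'ern kernels.
Within it, interpolation converges for all entire functions and all sequences of nodes if and only if
\begin{equation}\label{eq:K}
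\int_1^\infty\frac{\ln w(t)}{t^2}\,dt=-\infty .
\end{equation}
This is Krein's condition for the associated stationary process to be deterministic \cite{DM}.
It is weaker than analyticity of the RBF.

In Section \ref{sec:2} we treat the analytic RBFs of our class.
We show that the interpolation error is given by Hermite's contour formula, with a Blaschke product of a strip in place of the node polynomial and with a correction that is subexponential uniformly in the nodes.
For entire RBFs the node polynomial itself appears.

In Section \ref{sec:3} we deduce the exact Runge region for every limiting distribution of nodes, and we find the only distribution free of the Runge phenomenon.
It differs from the Chebyshev distribution unless the RBF is entire.
We also show that the domain of analyticity needed for arbitrary nodes is the union of two hyperbolic discs.
For the inverse quadratic this is a compact subset of Platte's strip.

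In Section \ref{sec:4} we treat the non-analytic RBFs of our class by a different method.
If \eqref{eq:K} holds, singularities off the real axis do no harm at all: every function real-analytic on $[2a-b,2b-a]$ is recovered on $[a,b]$ from any sequence of distinct nodes.

Section \ref{sec:5} applies these results to optimization by expected improvement.

\section{A contour formula for the interpolation error}\label{sec:2}

Fix a segment $[a,b]$ of length $L$, and let $\|\cdot\|$ be the supremum norm on it.
We consider RBFs of the form
\begin{equation*}
G(x)=\int_\R e^{itx}w(t)\,dt,
\end{equation*}
where the spectral density $w\ge0$ is even and $0<\int w<\infty$.
Such a $G$ is strictly positive definite.
Hence, for distinct nodes $x_1,\ldots,x_n\in[a,b]$ and a complex-valued function $f$, exactly one linear combination of the functions $G(\cdot-x_k)$ agrees with $f$ at the nodes.
We denote it by $If$ or $I_nf$, and write it in terms of the cardinal functions $u_k$:
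\begin{equation*}
If=\sum_{k=1}^n f(x_k)u_k .
\end{equation*}

Put $S(t)=\max(0,-\ln w(t))$.
We call $G$ \emph{regular} if $w$ is nonincreasing on $(0,\infty)$ and one of the following holds.
\begin{itemize}
\item The density $w$ vanishes for large $t$. In this case we set $\eta=\infty$.
\item The function $S$ is finite and continuously differentiable for large $t$, and the limit
\begin{equation*}
\eta=\tfrac12\lim_{t\to+\infty}S'(t)\in[0,\infty]
\end{equation*}
exists. If $\eta=0$, we also require that $tS'(t)/S(t)$ have a limit.
\end{itemize}
A regular $G$ is analytic exactly when $\eta>0$, and $2\eta$ is then the half-width of its strip of analyticity.
Condition \eqref{eq:K} is automatic in this case.

For example, $e^{-x^2/2}$ and $(\sin x)/x$ have $\eta=\infty$, the function $1/\cosh x$ has $\eta=\pi/4$, and the Mat\'ern kernels have $\eta=0$.
The inverse multiquadrics $(1+x^2)^{-p}$, $p>0$, have $w$ proportional to $|t|^{p-1/2}\mathsf K_{p-1/2}(|t|)$, where $\mathsf K$ is the modified Bessel function.
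All of them have $\eta=1/2$.

We will use the following notation.
\begin{itemize}
\item For $\eta>0$, let $\Sigma=\{z\in\C:|\im z|<\eta\}$ and
\begin{equation*}
\beta(z)=\begin{cases}\tanh\dfrac{\pi z}{4\eta},&\eta<\infty,\\ z,&\eta=\infty,\end{cases}
\qquad B(z)=B_n(z)=\prod_{k=1}^n\beta(z-x_k).
\end{equation*}
If $\eta<\infty$, each factor of $B$ maps $\Sigma$ conformally onto the unit disc.
\item For $x$ real or in $\Sigma$, let $E_x$ be the error functional, $E_xf=f(x)-If(x)$.
\item The errors for exponentials and for Cauchy kernels are denoted by
\begin{equation*}
Y(t)=e^{itx}-\sum_{k=1}^nu_k(x)e^{itx_k},\qquad
R_x(z)=\frac1{z-x}-\sum_{k=1}^n\frac{u_k(x)}{z-x_k}.
\end{equation*}
\item Let $\|\cdot\|_w$ be the norm of $L^2(w\,dt)$, and let $\sigma=\sigma(x)=\|Y\|_w$. This number is positive unless $x$ is a node. For real $x$, its square is the kriging variance.
\item The letter $C$ denotes constants independent of $n$, of the nodes, and of the points of evaluation.
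\end{itemize}

Since $I$ reproduces the functions $G(\cdot-x_k)$, the function $Y$ is orthogonal to every $e^{itx_k}$ in $L^2(w\,dt)$.
This has two standard consequences. First,
\begin{equation}\label{eq:min}
\sigma=\min_{c_1,\ldots,c_n\in\C}\Big\|e^{itx}-\sum_{k=1}^nc_ke^{itx_k}\Big\|_w .
\end{equation}
Second, the function
\begin{equation}\label{eq:h}
h(z)=\int_\R e^{itz}\,\overline{Y(t)}\,w(t)\,dt
\quad\text{satisfies}\quad h(x_1)=\cdots=h(x_n)=0,\quad h(x)=\sigma^2 .
\end{equation}

\begin{theor}\label{thm:1}
Let $G$ be regular with $\eta>0$, and let $x\in\Sigma$ be different from the nodes.
There is a function $Q_x$, analytic in $\Sigma$ and with $Q_x(x)=1$, such that
\begin{equation}\label{eq:hermite}
f(x)-If(x)=\frac1{2\pi i}\oint_\gamma\frac{B(x)}{B(z)}\,\frac{Q_x(z)f(z)}{z-x}\,dz
\end{equation}
whenever the contour $\gamma\subset\Sigma$ encloses $x$ and the nodes, and $f$ is analytic on and inside $\gamma$.
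For every compact $K\subset\Sigma$ and every $\epsilon>0$,
\begin{equation}\label{eq:Q}
|Q_x(z)|\le Ce^{\epsilon n},\qquad x,z\in K,
\end{equation}
where $C=C(G,a,b,K,\epsilon)$.
\end{theor}

\begin{proof}
Define $Q_x$ by
\begin{equation}\label{eq:R}
R_x(z)=\frac{B(x)}{B(z)}\,\frac{Q_x(z)}{z-x}.
\end{equation}
Then $Q_x$ is analytic in $\Sigma$ and $Q_x(x)=1$.
Applying $E_x$ to Cauchy's formula gives \eqref{eq:hermite}.
The content of the theorem is the bound \eqref{eq:Q}.

\medskip\noindent\emph{The case $\eta<\infty$.}
We compare with Blaschke products of two nearby strips.
Such products are a standard tool in the optimal recovery of analytic functions \cite{FM}.
Choose $\eta_-<\eta<\eta_+$ so that $K$ lies in the strip $|\im z|<\eta_-$.
Let $\beta_\pm$ and $B_\pm$ be defined as $\beta$ and $B$, with $\eta_\pm$ in place of $\eta$.

Since $\int e^{2\eta_-|t|}w\,dt<\infty$, the Cauchy-Schwarz inequality gives $|h(z)|\le C\sigma$ for $|\im z|<\eta_-$.
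Applying the Schwarz lemma once for each node, we get $|h|\le C\sigma|B_-|$ in this strip.
By \eqref{eq:h},
\begin{equation}\label{eq:sigma}
\sigma\le C|B_-(x)|.
\end{equation}

Next fix $z\in K$, different from $x$ and the nodes, and put
\begin{equation*}
\widetilde B(s)=B_+(s)\beta_+(s-x),\qquad F(s)=\frac{\widetilde B(z)-\widetilde B(s)}{z-s}.
\end{equation*}
In the strip $|\im s|\le\eta_+$ we have $|B_+(s)|\le1$.
We also have $|\beta_+(s-x)|\le C$ there, because $|\im(s-x)|\le\eta_++\eta_-<2\eta_+$.
Therefore $|F(s)|\le C/(1+|s|)$ in this strip; in the disc $|s-z|<\eta_+-\eta_-$ this follows from the maximum principle.
By the Paley-Wiener theorem for a strip \cite{PW},
\begin{equation*}
F(s)=\int_\R e^{its}\phi(t)\,dt\quad(|\im s|<\eta_+),\qquad \int_\R|\phi(t)|^2e^{2\eta_+|t|}dt\le C.
\end{equation*}
At $s=x$ and at the nodes, $F(s)$ equals $\widetilde B(z)/(z-s)$.
Since $e^{-2\eta_+|t|}\le Cw(t)$, it follows that
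\begin{equation*}
|\widetilde B(z)R_x(z)|=|E_xF|=\Big|\int_\R Y\phi\,dt\Big|\le C\sigma .
\end{equation*}
Together with \eqref{eq:R} and \eqref{eq:sigma}, this yields
\begin{equation*}
|Q_x(z)|\le C\,\Big|\frac{z-x}{\beta_+(z-x)}\Big|\,\Big|\frac{B(z)}{B_+(z)}\Big|\,\Big|\frac{B_-(x)}{B(x)}\Big| .
\end{equation*}
The first fraction is bounded for $x,z\in K$.
As $\eta_\pm\to\eta$, the ratios $\beta/\beta_+$ and $\beta_-/\beta$ tend to $1$ uniformly on the compact set $K-[a,b]\subset\Sigma$.
So the product of the last two fractions is at most $e^{\epsilon n}$ if $\eta_\pm$ are close enough to $\eta$.
This proves \eqref{eq:Q}, by continuity also at the excluded points $z$.

\medskip\noindent\emph{The case $\eta=\infty$.}
Now $Q_x$ is a polynomial of degree at most $n$.
We control its zeros by dividing them out and using \eqref{eq:min}, as Fej\'er and Widom did for extremal polynomials (see \cite{W67}).

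Let $K\subset\{|z|\le\rho\}$ and take any $A>\rho$.
The density $w$ is nonincreasing, and for large $t$ either $w=0$ or $S'\ge6A$. Hence
\begin{equation}\label{eq:decay}
\sqrt{w(t)}\le C_A\,e^{-3A(t-s)}\sqrt{w(s)},\qquad 0<s\le t,
\end{equation}
with some $C_A\ge1$.
Let $\zeta_1,\ldots,\zeta_m$ be the zeros of $Q_x$ in the disc $|\zeta|\le A$, counted with multiplicity, and let $r(z)=\prod_{j=1}^m(z-\zeta_j)$.

\begin{lemma}\label{lm:r}
We have $|r(x)|\ge (2A)^m/C_A$.
\end{lemma}
\begin{proof}
We may assume $m\ge1$. Integrating over a large circle, put
\begin{equation*}
V(t)=\frac1{2\pi i}\oint e^{itz}\,\frac{R_x(z)}{r(z)}\,dz .
\end{equation*}
By \eqref{eq:R}, the poles of $R_x/r$ are simple and lie among $x,x_1,\ldots,x_n$.
The residue at $x$ is $1/r(x)$.
Thus $r(x)V$ is one of the competitors in \eqref{eq:min}, and
\begin{equation}\label{eq:V}
\sigma\le|r(x)|\,\|V\|_w .
\end{equation}
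On the other hand, $r(-i\,d/dt)V=Y$.
Moreover $V(0)=\cdots=V^{(m-1)}(0)=0$, since $R_x/r=O(z^{-m-1})$ at infinity.
Solving $m$ first order equations in turn, we find for $t>0$
\begin{equation*}
|V(t)|\le\int_0^t\frac{(t-s)^{m-1}}{(m-1)!}\,e^{A(t-s)}|Y(s)|\,ds .
\end{equation*}
By \eqref{eq:decay}, the function $|V|\sqrt w$ is then bounded on $(0,\infty)$ by the convolution on this half-line of $|Y|\sqrt w$ with $C_As^{m-1}e^{-2As}/(m-1)!$.
The last function has integral $C_A(2A)^{-m}$.
The same argument applies on $(-\infty,0)$, so Young's inequality gives $\|V\|_w\le C_A(2A)^{-m}\sigma$.
Substitute this in \eqref{eq:V} and cancel $\sigma>0$.
\end{proof}

For $z\in K$ we have $|r(z)|\le(2A)^m$, so $|r(z)/r(x)|\le C_A$.
Each remaining zero $\zeta$ of $Q_x$ satisfies $|z-\zeta|/|x-\zeta|\le1+2\rho/(A-\rho)$.
As $Q_x(x)=1$, we obtain
\begin{equation*}
|Q_x(z)|\le C_A\Big(1+\frac{2\rho}{A-\rho}\Big)^n,
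\end{equation*}
and \eqref{eq:Q} follows by taking $A$ large.
\end{proof}

\noindent{\bf Remark.}
Theorem \ref{thm:1}, and with it all of Section \ref{sec:3}, also holds with $\eta=1/2$ for the multiquadric $\sqrt{1+x^2}$, used with an appended constant and with coefficients summing to zero.
Here $\sqrt{1+x^2}=1+\int(1-\cos tx)w(t)\,dt$ with $w(t)=\mathsf K_1(|t|)/(\pi|t|)$.
Constants are reproduced, so $Y(0)=0$ and $\sigma<\infty$.
In the definition of $h$, replace $e^{itz}$ by $e^{itz}-e^{itx_1}$.
The identities \eqref{eq:h} persist, because differences of the translates are reproduced.
Now $|h(z)|\le C\sigma|z+i|$ for $|\im z|<\eta_-$, and the Schwarz lemma applied to $h(z)/(z+i)$ gives \eqref{eq:sigma}.
The rest of the proof is unchanged.

\section{Convergence of interpolation by analytic RBFs}\label{sec:3}
In this section we derive from Theorem \ref{thm:1} the domains of analyticity that govern convergence.
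They depend on $G$ only through $\eta$.
For the eigenvalues of the convolution with $G$ on a segment, a comparable role of the decay rate of $w$ was found by Widom \cite{W64}.

Suppose first that for each $n$ we have a set of $n$ nodes, and that the normalized counting measures of these sets converge weakly to a measure $\nu$.
The sets need not be nested. Put
\begin{equation*}
U(z)=\int\ln|\beta(z-s)|\,d\nu(s),\qquad U^*=\max_{[a,b]}U,\qquad
\mathcal R_\nu=\{z\in\Sigma:U(z)\le U^*\}.
\end{equation*}
The function $U$ is subharmonic in $\Sigma$ and harmonic off $[a,b]$.
As $z$ leaves every compact subset of $\Sigma$, it tends to $0>U^*$ if $\eta<\infty$, and to $+\infty$ if $\eta=\infty$.
So $\mathcal R_\nu$ is a compact subset of $\Sigma$ containing $[a,b]$.
The next theorem shows that it is the Runge region.

\begin{theor}\label{thm:2}
Let $G$ be regular with $\eta>0$, and let the nodes have limiting distribution $\nu$.
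\begin{enumerate}
\item[(a)] If $f$ is analytic in a neighborhood of $\mathcal R_\nu$, then $\limsup_n\|f-I_nf\|^{1/n}<1$.
\item[(b)] For almost every $\zeta\in\Sigma$, the function $f_\zeta(x)=1/(\zeta-x)$ satisfies
\begin{equation*}
\limsup_{n\to\infty}\|f_\zeta-I_nf_\zeta\|^{1/n}=e^{U^*-U(\zeta)} .
\end{equation*}
\item[(c)] Suppose that the sets of nodes are nested, and that $I_nf$ is uniformly bounded on $[a,b]$ for some function $f$.
Then $I_nf$ converges locally uniformly in the open set $\{U<U^*\}$, and so has an analytic limit there.
\end{enumerate}
\end{theor}

\begin{proof}
We use two facts about subharmonic functions $v_n$ in $\Sigma$ that are locally uniformly bounded above \cite[Theorem 4.1.9]{Hormander}.
Unless $v_n\to-\infty$ locally uniformly, a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function.
And if $v_n\to v$ in $L^1_{\rm loc}$ with $v$ subharmonic, then
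\begin{equation}\label{eq:hartogs}
\limsup_{n\to\infty}\max_Kv_n\le\max_Kv\qquad\text{for every compact }K\subset\Sigma.
\end{equation}

\begin{lemma}\label{lm:F}
Let $F_n$ be analytic in $\Sigma$, with $|F_n|\le e^{o(n)}$ uniformly on each compact set, and let $F_n(p_n)=1$ for some $p_n\in[a,b]$.
Then $n^{-1}\ln|F_n|\to0$ and $n^{-1}\ln|B_nF_n|\to U$ in $L^1_{\rm loc}(\Sigma)$, and $\|B_nF_n\|^{1/n}\to e^{U^*}$.
\end{lemma}
\begin{proof}
Every subsequence of $n^{-1}\ln|F_n|$ has a further subsequence converging to a subharmonic $v\le0$.
By \eqref{eq:hartogs}, $v$ attains the value $0$ on $[a,b]$, so $v\equiv0$ by the maximum principle.
Next, $n^{-1}\ln|B_n|\to U$ locally uniformly off $[a,b]$, and hence, by the same compactness, in $L^1_{\rm loc}(\Sigma)$.
Thus $v_n=n^{-1}\ln|B_nF_n|\to U$ in $L^1_{\rm loc}(\Sigma)$, and \eqref{eq:hartogs} gives $\limsup\max_{[a,b]}v_n\le U^*$.

For the opposite bound, suppose that $v_n\le c$ on $[a,b]$ along a subsequence.
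Take an open rectangle $D\supset[a,b]$ with $\overline D\subset\Sigma$.
Let $g$ be continuous on $\overline D$, harmonic in $D\setminus[a,b]$, equal to $0$ on $[a,b]$ and equal to $1$ on $\partial D$.
By the maximum principle, $v_n\le c+Cg$ in $D$ along the subsequence.
Hence $U\le c+Cg$ almost everywhere in $D$.
The sub-mean-value inequality now gives $U\le c$ on $[a,b]$, that is, $U^*\le c$.
\end{proof}

In particular, $\|B_n\|^{1/n}\to e^{U^*}$.
To prove (a), take a contour $\gamma\subset\Sigma\setminus\mathcal R_\nu$ enclosing $\mathcal R_\nu$, with $f$ analytic on and inside it.
By Theorem \ref{thm:1},
\begin{equation*}
\limsup_{n\to\infty}\|f-I_nf\|^{1/n}\le\exp\big(U^*-\min_\gamma U\big)<1 .
\end{equation*}

In (b), the error at $x$ is $R_x(\zeta)$.
The upper bound follows from \eqref{eq:Q} and \eqref{eq:R} for every $\zeta\in\Sigma\setminus[a,b]$.
For the lower bound take $x=p_n$, a maximum point of $|B_n|$ on $[a,b]$.
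By Lemma \ref{lm:F} with $F_n=Q_{p_n}$, there is a subsequence along which $|Q_{p_n}(\zeta)|^{1/n}\to1$ for almost every $\zeta$.
It remains to use \eqref{eq:R} again.

In (c), the difference $I_{n+1}f-I_nf$ is a multiple of the cardinal function $u_{n+1}$ for the nodes $x_1,\ldots,x_{n+1}$.
Write \eqref{eq:R} for these $n+1$ nodes and take the residue at $z=x_{n+1}$. This gives
\begin{equation*}
F_n(x):=\frac{B_n(x_{n+1})}{B_n(x)}\,u_{n+1}(x)=\frac{\beta(x-x_{n+1})}{\beta'(0)(x-x_{n+1})}\,Q_x(x_{n+1}).
\end{equation*}
The first expression shows that $F_n$ is analytic in $\Sigma$ and that $F_n(x_{n+1})=1$.
The second shows, by \eqref{eq:Q}, that $|F_n|\le e^{o(n)}$ on compact sets.
So Lemma \ref{lm:F} applies.
The functions $I_{n+1}f-I_nf=c_nB_nF_n$ are uniformly bounded on $[a,b]$, whence $\limsup|c_n|^{1/n}\le e^{-U^*}$.
By \eqref{eq:hartogs}, the series $\sum c_nB_nF_n$ converges geometrically on every compact subset of $\{U<U^*\}$.
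\end{proof}

For polynomials, the Kalm\'ar-Walsh theorem \cite{Walsh} says that only the arcsine distribution avoids the Runge phenomenon.
Here is its counterpart.

\begin{corol}\label{cor:1}
In the setting of Theorem \ref{thm:2}, let $a=-b$.
Then $\|f-I_nf\|\to0$ for every $f$ analytic in a neighborhood of $[-b,b]$ if and only if $\nu$ has a density proportional to
\begin{equation*}
\Big(\cosh\frac{\pi b}{\eta}-\cosh\frac{\pi x}{\eta}\Big)^{-1/2}\quad(\eta<\infty),
\qquad\qquad (b^2-x^2)^{-1/2}\quad(\eta=\infty).
\end{equation*}
\end{corol}
\begin{proof}
If $U$ is not constant on the segment, the open set $\{U<U^*\}$ is nonempty, and Theorem \ref{thm:2}(b) gives exponential divergence for some $f_\zeta$ with nonreal $\zeta$.
If $U$ is constant on the segment, then $\mathcal R_\nu=[-b,b]$, because $|\beta(z)|$ strictly increases with $|\re z|$ and with $|\im z|$ in $\Sigma$.
Then Theorem \ref{thm:2}(a) gives convergence.

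The only probability measure with constant potential on the segment is its equilibrium measure \cite{ST}.
For $\eta=\infty$ this is the arcsine law.
For $\eta<\infty$ the equilibrium is taken with respect to the Green function $-\ln|\beta(z-s)|$ of $\Sigma$.
The function $(\cosh(\pi z/\eta)-\cosh(\pi b/\eta))^{-1/2}$ is single-valued in $\Sigma\setminus[-b,b]$, decays exponentially at infinity, and is purely imaginary on the segment and on $\partial\Sigma$.
The real part of its primitive is therefore a bounded harmonic function, constant on the segment and on $\partial\Sigma$.
Up to an affine change it is the equilibrium potential, and the jump of its normal derivative gives the stated density.
\end{proof}

Thus every inverse multiquadric exhibits the Runge phenomenon even on Chebyshev nodes, and one and the same density removes it for all exponents $p$.

We now drop all assumptions on the nodes. Define
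\begin{equation*}
D_s=\{z\in\Sigma:|\beta(z-s)|<\beta(L)\},\qquad \Omega=\overline{D_a\cup D_b}.
\end{equation*}
Let $d$ be the hyperbolic metric of $\Sigma$ if $\eta<\infty$, and the Euclidean metric if $\eta=\infty$.
For real $s$, the quantity $|\beta(z-s)|$ is an increasing function of $d(z,s)$.
So $D_a$ and $D_b$ are the discs centered at one endpoint of the segment whose boundaries pass through the other.

\begin{theor}\label{thm:3}
Let $G$ be regular with $\eta>0$.
\begin{enumerate}
\item[(a)] If $f$ is analytic in a neighborhood of $\Omega$, there are $C$ and $\theta<1$ such that
\begin{equation*}
\|f-I_nf\|\le C\theta^n
\end{equation*}
for all $n$ and all sets of $n$ distinct nodes in $[a,b]$.
\item[(b)] Conversely, if $\|f-I_nf\|\to0$ for every sequence of distinct nodes in $[a,b]$, then $f$ continues analytically to $D_a\cup D_b$.
\end{enumerate}
\end{theor}
\begin{proof}
Let $z\in\Sigma\setminus\Omega$ and $x,s\in[a,b]$.
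The real axis is a geodesic, so for $x\le s$
\begin{equation*}
d(z,s)\ge d(z,b)-d(s,b)>d(a,b)-d(s,b)=d(a,s)\ge d(x,s).
\end{equation*}
For $x\ge s$, exchange the roles of $a$ and $b$.
In both cases $|\beta(x-s)|<|\beta(z-s)|$.
Take a contour $\gamma\subset\Sigma\setminus\Omega$ enclosing $\Omega$, with $f$ analytic on and inside it.
By compactness there is $\theta_0<1$ such that $|B(x)/B(z)|\le\theta_0^n$ for all $x\in[a,b]$, all $z\in\gamma$ and all nodes.
Theorem \ref{thm:1} gives (a) with any $\theta\in(\theta_0,1)$.

For (b), take nodes converging to $b$.
Then $\nu$ is the unit mass at $b$, and $\{U<U^*\}=D_b$.
By Theorem \ref{thm:2}(c), $f$ agrees on $(a,b]$ with a function analytic in $D_b$.
In the same way it agrees on $[a,b)$ with a function analytic in $D_a$.
The two functions coincide on $D_a\cap D_b$, since this set is convex for the metric $d$ and contains $(a,b)$.
\end{proof}

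For $\eta=\infty$, the set $\Omega$ is the two-disc region known from polynomial interpolation \cite[Chapter 12]{Krylov}.
It is strictly smaller than the domain required for the Gaussian in \cite{Y}.
For every $\eta>0$ the real points of $\Omega$ form the segment $[a-L,b+L]$, and $\Omega$ shrinks to this segment as $\eta\to0$.

\section{Convergence of interpolation by non-analytic RBFs}\label{sec:4}
When $\eta=0$ there is no strip, and Theorem \ref{thm:1} has no meaning.
We show that analyticity on the limiting segment $[a-L,b+L]$ is nevertheless sufficient, as long as \eqref{eq:K} holds.
This is the quasi-analytic case.

\begin{theor}\label{thm:4}
Let $G$ be regular with $\eta=0$.
\begin{enumerate}
\item[(a)] Suppose that \eqref{eq:K} holds. Fix $\ell>L$, put $\kappa=(\ell-L)/4$, and for large $n$ define $\tau_n$ by
\begin{equation}\label{eq:tau}
\frac1\pi\int_{\tau_n}^n\frac{S(t)}{t^2}\,dt=\ell,
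\end{equation}
so that $\tau_n\to\infty$.
If $f$ is analytic in some complex neighborhood of $[a-\ell,b+\ell]$, then
\begin{equation*}
\|f-I_nf\|\le Ce^{-\kappa\tau_n}
\end{equation*}
for all large $n$ and all sets of $n$ distinct nodes in $[a,b]$.
\item[(b)] Suppose that \eqref{eq:K} fails. Then for every sequence of distinct nodes in the left half of $[a,b]$ there is $t\in\R$ such that the interpolants of $e^{itx}$ fail to converge to it at some point of $[a,b]$.
\end{enumerate}
\end{theor}

\begin{proof}
We begin with (a).
Since $S(t)=o(t)$, the limit of $tS'(t)/S(t)$ is at most $1$.
If it were less than $1$, the integral in \eqref{eq:K} would converge.
So the limit is $1$, and for some $t_0>0$
\begin{equation}\label{eq:rv}
\lim_{t\to\infty}\frac{S(vt)}{S(t)}=v\quad(v>0),\qquad
\frac{S(vt)}{S(t)}\le\max(v^{1/2},v^{3/2})\quad(t,\,vt\ge t_0).
\end{equation}
By translation we may assume that $[a,b]=[-L/2,L/2]$.
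Fix $x\in[a,b]$ different from the nodes.
We first show that $Y$ is small in $L^2(w\,dt)$, and then bound its growth in the complex plane.
The same integral \eqref{eq:tau} governs both steps, which is why the margin $\ell$ can be taken arbitrarily close to $L$.

The first step is a variant of the estimates of Hirschman \cite{Hirschman} and Bang \cite{Bang} for quasi-analytic functions with many zeros.

\begin{lemma}\label{lm:sigma}
For all large $n$ we have $\sigma\le Ce^{-2\kappa\tau_n}$.
\end{lemma}
\begin{proof}
Choose $\alpha\in(0,1)$ with $\alpha\ell-L>2\kappa$.
Choose numbers $t_0\le\mu_1\le\mu_2\le\cdots$ whose counting function $N(u)=\#\{j:\mu_j\le u\}$ satisfies $N(u)\sim\alpha S(u)/\pi$ as $u\to\infty$.
By \eqref{eq:rv} and dominated convergence,
\begin{equation*}
\sum_{j=1}^\infty\ln\Big(1+\frac{t^2}{\mu_j^2}\Big)=\int_0^\infty\frac{2N(vt)}{v(1+v^2)}\,dv\sim\alpha S(t),\qquad t\to+\infty .
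\end{equation*}
Since $\alpha<1$ and $S$ grows at least like $\sqrt t$, we have
\begin{equation*}
M^2:=\int_\R\prod_{j=1}^\infty\Big(1+\frac{t^2}{\mu_j^2}\Big)w(t)\,dt<\infty .
\end{equation*}

At least $m=\lceil n/2\rceil$ nodes lie on one side of $x$, by symmetry on the left.
The function $h$ of \eqref{eq:h} is real and smooth on $\R$. Put
\begin{equation*}
h_0=h,\qquad h_j=h_{j-1}+h_{j-1}'/\mu_j,\quad j=1,\ldots,m.
\end{equation*}
By the Cauchy-Schwarz inequality, $|h_m|\le M\sigma$ on $\R$.
As $(e^{\mu_js}h_{j-1})'=\mu_je^{\mu_js}h_j$, there is a zero of $h_j$ between any two zeros of $h_{j-1}$.
Start from $m$ nodes to the left of $x$, form successive generations of interlacing zeros, and take the largest point of each generation.
We obtain
\begin{equation*}
x>\xi_0>\xi_1>\cdots>\xi_{m-1}\ge\xi_m:=a,\qquad h_j(\xi_j)=0\quad(j<m).
\end{equation*}
For $\tau>0$ let $H_j=\max_{\xi_j\le s\le x}e^{-\tau(s-a)}|h_j(s)|$. The identity
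\begin{equation*}
h_{j-1}(s)=\int_{\xi_{j-1}}^s\mu_je^{-\mu_j(s-s')}h_j(s')\,ds'
\end{equation*}
gives $H_{j-1}\le H_j\,\mu_j/(\mu_j+\tau)$.
Also $\sigma^2=h(x)\le e^{\tau L}H_0$ and $H_m\le M\sigma$. Therefore
\begin{equation}\label{eq:bang}
\sigma\le Me^{\tau L}\prod_{j=1}^m\Big(1+\frac\tau{\mu_j}\Big)^{-1}.
\end{equation}

Take $\tau=\tau_n$. Since $N(u)=o(u)$, we have $N(n)\le m$ for large $n$, and by \eqref{eq:tau}
\begin{equation*}
\sum_{j=1}^m\ln\Big(1+\frac\tau{\mu_j}\Big)=\int_0^\infty\frac{\tau\min(N(u),m)}{u(u+\tau)}\,du
\ge\tau\int_\tau^nN(u)\Big(\frac1{u^2}-\frac\tau{u^3}\Big)du=\tau\big(\alpha\ell+o(1)\big).
\end{equation*}
The lemma follows from \eqref{eq:bang} and the choice of $\alpha$.
\end{proof}

\begin{lemma}\label{lm:Y}
For every $\delta>0$ there is $C$ such that, for all large $n$ and all $t\in\C$,
\begin{equation*}
|Y(t)|\le C\sigma\exp\big(\delta\tau_n+(L/2+\ell)|\im t|+\delta|t|\big).
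\end{equation*}
\end{lemma}
\begin{proof}
Fix a small $\epsilon>0$. We first construct, for each large $n$, an even function $\psi\ge0$ on $\R$ such that
\begin{equation}\label{eq:psi}
\int_\R|Y|^2e^{-2\psi}du\le3\sigma^2,\qquad
\psi(u)\le\epsilon|u|+C,\qquad
\frac2\pi\int_{\tau_n}^\infty\frac{\psi(u)}{u^2}\,du\le\ell+\epsilon .
\end{equation}
The choice $\psi=S/2$ would make the last integral infinite.
To do better we use that $Y$ has only $n+1$ terms.
The Tur\'an-Nazarov inequality \cite{Nazarov} states that a linear combination $p$ of $n+1$ exponentials $e^{i\lambda u}$ with real $\lambda$ satisfies
\begin{equation*}
\sup_J|p|\le\big(c_0|J|/|J'|\big)^n\sup_{J'}|p|
\end{equation*}
for every interval $J$ and every subset $J'\subset J$ of positive measure. Here $c_0\ge1$ is an absolute constant.

Let $T=An$, where $A>1$ is a large constant depending on $\epsilon$.
Since $e^{-S}\le w$ and $S$ is monotone, $\int_{-T}^T|Y|^2du\le e^{S(T)}\sigma^2$.
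Hence $|Y|^2\le e^{S(T)}\sigma^2/T$ on a subset of $[-T,T]$ of measure at least $T$.
Taking $J=[-|u|,|u|]$, we get
\begin{equation*}
|Y(u)|^2\le\big(2c_0|u|/T\big)^{2n}e^{S(T)}\sigma^2/T,\qquad|u|>T.
\end{equation*}
Define
\begin{equation*}
\psi(u)=\begin{cases}S(u)/2,&|u|\le T,\\ S(T)/2+(n+1)\ln(2c_0|u|/T),&|u|>T.\end{cases}
\end{equation*}
Then $|Y|^2e^{-2\psi}$ is at most $|Y|^2w$ for $|u|\le T$, and at most $\sigma^2T/u^2$ for $|u|>T$.
This gives the first inequality in \eqref{eq:psi}.
The second follows from $\psi(u)\le S(u)/2+4c_0|u|/A$.
The left side of the third equals
\begin{equation*}
\ell+\frac1\pi\int_n^{An}\frac{S(u)}{u^2}\,du+\frac{S(T)}{\pi T}+\frac{2(n+1)(1+\ln(2c_0))}{\pi An}.
\end{equation*}
The last term is less than $\epsilon/2$ if $A$ is large.
The two middle terms tend to $0$ as $n\to\infty$, because $S(u)=o(u)$.
This proves \eqref{eq:psi}.

Now let $q=|\im t|>0$, and let $dP(u)=q\,du/(\pi|u-t|^2)$ be the Poisson measure.
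The functions $e^{\pm iLt/2}Y(t)$ are bounded in the upper and lower half-planes respectively, so
\begin{equation*}
\ln|Y(t)|\le Lq/2+\int\ln|Y|\,dP.
\end{equation*}
The density of $P$ is at most $1/(\pi q)$.
By Jensen's inequality and \eqref{eq:psi}, $\int\ln(|Y|^2e^{-2\psi})\,dP\le\ln(\sigma^2/q)$. Thus
\begin{equation}\label{eq:poisson}
|Y(t)|\le\frac\sigma{\sqrt q}\exp\Big(\frac{Lq}2+\int\psi\,dP\Big).
\end{equation}
Split the last integral at $|u|=\rho:=(1+|t|)/\sqrt\epsilon$.
For $|u|>\rho$ we have $|u-t|\ge(1-\sqrt\epsilon)|u|$, and so
\begin{equation*}
\int\psi\,dP\le\epsilon\rho+C+(1-\sqrt\epsilon)^{-2}\,\frac{2q}\pi\int_\rho^\infty\frac{\psi(u)}{u^2}\,du .
\end{equation*}
Use the third inequality in \eqref{eq:psi} for $u\ge\tau_n$, and the second for $\rho\le u<\tau_n$.
Since $q\le\rho$,
\begin{equation*}
\frac{2q}\pi\int_\rho^\infty\frac{\psi(u)}{u^2}\,du\le q(\ell+\epsilon)+q\Big(\epsilon\ln^+\frac{\tau_n}\rho+\frac C\rho\Big)\le q(\ell+\epsilon)+\epsilon\tau_n+C .
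\end{equation*}
For small enough $\epsilon$ we conclude that $\int\psi\,dP\le\ell q+\delta|t|+\delta\tau_n+C$.
By \eqref{eq:poisson}, the claimed bound holds with an extra factor $|\im t|^{-1/2}$.
The integrals of this factor over unit discs are uniformly bounded.
So it disappears when we bound $|Y(t)|$ by the mean of $|Y|$ over the unit disc centered at $t$.
\end{proof}

We can now finish the proof of (a).
Choose $\delta\in(0,\kappa]$ so small that $f$ is analytic on the closed $2\delta$-neighborhood of $[a-\ell,b+\ell]$.
Let $\gamma$ be the boundary of this neighborhood.
For $z\in\gamma$ let $\overline\omega$ be the outer unit normal at $z$, so that
\begin{equation*}
\re(\omega z)=(L/2+\ell)|\re\omega|+2\delta.
\end{equation*}
For $s\in[a,b]$ we then have $1/(z-s)=\omega\int_0^\infty e^{-r\omega(z-s)}dr$.
Apply $E_x$ in the variable $s$, and use Lemmas \ref{lm:Y} and \ref{lm:sigma}:
\begin{equation*}
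|R_x(z)|=\Big|\int_0^\infty e^{-r\omega z}\,Y(-ir\omega)\,dr\Big|
\le C\sigma e^{\delta\tau_n}\int_0^\infty e^{-\delta r}dr\le Ce^{-\kappa\tau_n}.
\end{equation*}
Since $E_xf=\frac1{2\pi i}\oint_\gamma R_x(z)f(z)\,dz$, part (a) follows.

To prove (b), we use a theorem of Paley and Wiener \cite[Theorem XII]{PW}.
It says that a nonnegative $w_1\in L^2(\R)$ with $\int|\ln w_1|/(1+t^2)\,dt<\infty$ is the modulus of the Fourier transform of a function vanishing on a half-line.
If \eqref{eq:K} fails, it applies to $w_1=\min(w,1)$.
We obtain a continuous function $g(s)=\int e^{its}\phi(t)\,dt$ with $|\phi|\le w$, which vanishes on a half-line but not identically.
After a reflection and a translation, the support of $g$ begins at the midpoint of $[a,b]$.
Then $g$ vanishes at all the nodes, while $g(x)\ne0$ for some $x\in[a,b]$.

Write $Y_n$ for the function $Y$ corresponding to this $x$ and the first $n$ nodes. Then
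\begin{equation*}
|g(x)|=|E_xg|=\Big|\int_\R Y_n\phi\,dt\Big|\le\sqrt{G(0)}\,\|Y_n\|_w .
\end{equation*}
The $Y_n$ are the orthogonal projections of $e^{itx}$ onto a decreasing sequence of closed subspaces, so they converge in $L^2(w\,dt)$.
By the last inequality the limit is not zero.
A subsequence converges almost everywhere, and hence $Y_n(t)\not\to0$ for some real $t$.
But $Y_n(t)$ is the interpolation error of $s\mapsto e^{its}$ at the point $x$.
\end{proof}

Theorems \ref{thm:3} and \ref{thm:4} together answer the question of the introduction.

\begin{corol}\label{cor:2}
For a regular $G$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\|f-I_nf\|\to0$ for every entire $f$ and every sequence of distinct nodes in $[a,b]$;
\item[(ii)] condition \eqref{eq:K} holds.
\end{enumerate}
\end{corol}

As an example, take $w(t)=\exp(-|t|/\ln(e+|t|))$.
Then $\eta=0$, condition \eqref{eq:K} holds, and $\tau_n=n^{e^{-\pi\ell}+o(1)}$.
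This one RBF recovers on $[a,b]$ every function real-analytic on $\R$, from any nodes, at a stretched exponential rate.
In particular it recovers Runge's function $1/(1+c^2x^2)$ for every $c>0$.
By Theorem \ref{thm:3}(b), no regular analytic RBF does this for all real-analytic functions and all nodes.

\section{Optimization by expected improvement with general covariances}\label{sec:5}
In this section we extend the optimization theorem of \cite{Y} from the Gaussian covariance to all regular covariances satisfying \eqref{eq:K}.
For $\eta=0$ we put $\Omega=[a-L,b+L]$.

Let $f$ be real-valued on $[a,b]$, with minimum $f^*=f(x^*)$.
Let $\xi_x$ be the centered Gaussian process with covariance $G(x-x')$.
Optimization by expected improvement starts from any $x_1\in[a,b]$.
Given $x_1,\ldots,x_n$, it sets $f_n^*=\min_{k\le n}f(x_k)$ and takes as $x_{n+1}$ any exact maximizer on $[a,b]$ of
\begin{equation*}
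\mathfrak I_n(x)=\mathsf E\big((f_n^*-\xi_x)_+\,\big|\,\xi_{x_k}=f(x_k),\ k=1,\ldots,n\big).
\end{equation*}
The function $\mathfrak I_n$ vanishes at the previous points and is positive elsewhere, so the points $x_n$ are distinct.

\begin{theor}\label{thm:5}
Let $G$ be regular and satisfy \eqref{eq:K}, and let $f$ be analytic in a neighborhood of $\Omega$.
Then $f_n^*\to f^*$.
If $\eta>0$, then $f_n^*-f^*=O(\theta^n)$ for some $\theta<1$.
If $\eta=0$, then $f_{n+1}^*-f^*=O(e^{-\kappa\tau_n})$ in the notation of Theorem \ref{thm:4}, for any $\ell>L$ such that $f$ is analytic in a neighborhood of $[a-\ell,b+\ell]$.
\end{theor}
\begin{proof}
We use the argument of \cite{Y} in a shortened form.
The conditional law of $\xi_x$ is normal, with mean $I_nf(x)$ and standard deviation $\sigma(x)$.
The function $s\mapsto(f_n^*-s)_+$ is $1$-Lipschitz, so
\begin{equation*}
\big|\mathfrak I_n(x)-(f_n^*-f(x))_+\big|\le\Delta_n:=\|f-I_nf\|+\|\sigma\|.
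\end{equation*}
By the choice of $x_{n+1}$,
\begin{equation*}
f_n^*-f_{n+1}^*=(f_n^*-f(x_{n+1}))_+\ge\mathfrak I_n(x_{n+1})-\Delta_n\ge\mathfrak I_n(x^*)-\Delta_n\ge f_n^*-f^*-2\Delta_n .
\end{equation*}
Hence $f_{n+1}^*-f^*\le2\Delta_n$.
For $\eta=0$, apply Theorem \ref{thm:4}(a) and Lemma \ref{lm:sigma}.
For $\eta>0$, apply Theorem \ref{thm:3}(a) and inequality \eqref{eq:sigma}.
The proof of that inequality is valid for any finite $\eta_-\in(0,\eta)$, also when $\eta=\infty$, and it gives $\|\sigma\|\le C\tanh^n(\pi L/(4\eta_-))$.
\end{proof}

We close with some comments on the scope of these results.
Condition \eqref{eq:K} is necessary for interpolation on arbitrary nodes, but we do not claim that it is necessary for optimization.
With rough covariances the algorithm itself may make the nodes dense \cite{VB}.

For $\eta>0$ the domain $\Omega$ is optimal for interpolation, and only functions with singularities on its boundary are left undecided.
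For $\eta=0$ we have proved that analyticity on $[a-L,b+L]$ suffices, but not that this segment is the shortest possible.

Finally, all statements concern one variable, a fixed RBF and exact data.
Recovering a function on a segment from clustered nodes is a form of analytic continuation, and the theorems give no stability with respect to noise or rounding.

\end{document}
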